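# Lower Bounds for Sampling under Exponential Ergodicity in $\mathcal W_2$-Distance: Exponential Constants or Cube-Root Dimension Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Wang (2025) derive an $O(\sqrt d\,h)$ error bound for Langevin Monte Carlo (LMC) from exponential ergodicity of the diffusion in $\mathcal W_2$-distance. Their constant is exponential in the time $\chi$ after which the distance to the target has fallen by a factor $e$, from every initial law. We determine how far guarantees based on this hypothesis can be improved, for dissipative potentials $U$ with Lipschitz gradient and linearly growing $\nabla\Delta U$.

For LMC with $\nabla^2U\succeq-I$, the constant can be lowered to $O(\sqrt\chi e^{\chi})$. It cannot be lowered below order $e^{(1-\delta)\chi}$ once $\chi$ and the regularity constants are large in terms of $\delta$.

Our main result covers all randomized algorithms that query derivatives of any order. For large $d$ and $\chi$, and with absolute regularity constants, they need $\min\{e^{c_\delta\chi},d^{1/3-\delta}\}$ queries even to reach $\mathcal W_2$-error below $\sqrt d$. For polylogarithmic $\chi\ge C\log^2d$, the query complexity at constant total variation error is $\tilde\Theta(d^{1/3})$. The hard diffusions contract between every pair of initial laws.

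## 1. Introduction

A standard way to sample from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ is to discretize the Langevin SDE
$$\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t .\tag{1}$$
Its Euler scheme is LMC,
$$Y_{n+1}=Y_n-h\nabla U(Y_n)+\sqrt{2h}\,Z_{n+1},$$
where the $Z_n$ are independent standard Gaussian vectors. Write $p_t$ and $\bar p_n$ for the two semigroups.

Under a log-Sobolev inequality (LSI) and regularity conditions, Yang and Wang (2025) prove
$$\mathcal W_2(\nu\bar p_n,\pi)\le \bar C_1\sqrt d\,h+\bar C_2\sqrt d\,e^{-\lambda nh}\tag{2}$$
with dimension-free constants. The LSI enters only through its consequence (Wang, 2020)
$$\mathcal W_2(\nu p_t,\pi)\le\mathcal Ke^{-\eta t}\,\mathcal W_2(\nu,\pi),\tag{3}$$
which is the ergodicity hypothesis of their general Theorem 3.4. Their proof applies a finite-time estimate on intervals of length $\chi=(1+\log\mathcal K)/\eta$, so $\bar C_1$ is exponential in $\chi$.

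**Related literature.** Similar transfers from finite to infinite time appear in (Durmus & Eberle, 2024; Schuh & Souttar, 2024; Lyu et al., 2026). When the LSI is used directly, bounds polynomial in its constant are available (Vempala & Wibisono, 2019; Altschuler & Chewi, 2024).

Recent work has removed every fixed power of the dimension. With $d^{o(1)}$ queries one can sample well-conditioned log-concave targets (OpenAI, 2026). This extends to the LSI, and to the Poincaré inequality with a suitable initialization (Guo et al., 2026). Subpolynomial lower bounds are given in (Zhou & Suzuki, 2026).

Known lower bounds with the exponent $1/3$ concern pathwise approximation of the underdamped diffusion (Cao et al., 2021) or particular midpoint schemes (Chen et al., 2026). They do not restrict a sampler that ignores the diffusion. In optimization, gradient descent can fail to follow gradient flow or to inherit its rate (Elkabetz & Cohen, 2021; Kale et al., 2022). This leaves the following question.

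**(Q).** *If the diffusion satisfies (3) from every initial law, can some sampler have a cost that is polynomial in $\chi$ and nearly independent of $d$?*

**Our contributions.** The answer is no. Under the regularity conditions of Yang and Wang, we prove the following.

- For LMC we find the exact exponential rate of $\bar C_1$, in the limit of large Lipschitz constants. The same example shows that the LSI constant can be exponential in $\chi$, again with the exact rate (Theorem 2.4).
- For large $d$ and $\chi$, every algorithm needs $\min\{e^{c_\delta\chi},d^{1/3-\delta}\}$ queries. It needs $\tilde\Omega(d^{1/3})$ queries when $\chi\ge C\log^2d$ (Theorem 2.5). This is the main result.
- The exponent $1/3$ is attained in total variation, with polynomial dependence on $\chi$ (Theorem 2.6).

The lower bounds concern guarantees expressed through (3). They do not assert an exponential dependence on the LSI constant.

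Section 2 states the results, Section 3 constructs the hard potentials, and Section 4 concludes. The proofs are in the appendices.

## 2. Main Results

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The relative entropy and relative Fisher information of $\nu$ with respect to $\pi$ are $\mathrm{KL}(\nu)$ and $\mathrm{FI}(\nu)$. Initial laws have finite second moments. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

### 2.1. Exponential Ergodicity and the Contraction Time

Fix $L_1,\chi\ge1$.

**Assumption 2.1** (Regularity). The potential $U$ is smooth, $|\nabla U(0)|\le L_1\sqrt d$, and for all $x$,
$$\|\nabla^2U(x)\|\le L_1,\qquad\langle x,\nabla U(x)\rangle\ge\tfrac12|x|^2-L_1d,\qquad|\nabla\Delta U(x)|\le L_1(\sqrt d+|x|).$$

These are Assumptions 2.1, 2.6 and 2.8 of Yang and Wang, with the constants merged.

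**Assumption 2.2** (Contraction time). For all $\nu$ and all $t\ge\chi$,
$$\mathcal W_2(\nu p_t,\pi)\le e^{-1}\mathcal W_2(\nu,\pi).$$

Let $\mathcal U_d(L_1,\chi)$ be the class of potentials satisfying both assumptions. Condition (3) implies Assumption 2.2 with $\chi=(1+\log\mathcal K)/\eta$. The converse holds with polynomial constants.

**Proposition 2.3.** *If $U\in\mathcal U_d(L_1,\chi)$, then $\mathcal W_2^2(\nu,\pi)\le3\chi\,\mathrm{KL}(\nu)$ for all $\nu$, and (3) holds with $\mathcal K=9\sqrt{L_1\chi}$ and $\eta=1/\chi$.*

All our examples have the stronger property
$$\mathcal W_2(\nu p_t,\nu'p_t)\le e^{-1}\mathcal W_2(\nu,\nu')\qquad\text{for all }\nu,\nu'\text{ and }t\ge\chi.\tag{4}$$

### 2.2. Main Results for Langevin Monte Carlo

**Theorem 2.4** (The exponential rate for LMC).

*(a) Let $U\in\mathcal U_d(L_1,\chi)$ satisfy $\nabla^2U\succeq-LI$, where $1\le L\le L_1$. If $\int|x|^2\mathrm d\nu\le d$ and $h\le1/(8L_1^2\chi)$, then*
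$$\mathcal W_2(\nu\bar p_n,\pi)\le C\sqrt\chi\,e^{L\chi}\sqrt d\,h+C\sqrt d\,e^{-nh/(\chi+1)},$$
*where $C$ depends only on $L_1$. Moreover, the LSI $\mathrm{KL}\le3L^{-1}e^{2L\chi}\,\mathrm{FI}$ holds.*

*(b) For each $\delta\in(0,1)$ there are $L_\delta,C_\delta$ with the following property. If $\chi\ge C_\delta$ and $d\ge e^{2\chi}$, there are $U\in\mathcal U_d(L_\delta,\chi)$ with $\nabla^2U\succeq-I$, and $\nu$ with $\int|x|^2\mathrm d\nu\le d$, such that*
$$\mathcal W_2(\nu\bar p_n,\pi)\ge\tfrac12\sqrt d\qquad\text{whenever }e^{-(1-\delta)\chi}\le h\le1/L_\delta\text{ and }n\le\exp(d^{\delta/4}).$$
*For this potential, $\sup\mathrm{KL}/\mathrm{FI}\ge e^{2(1-\delta)\chi}$.*

Let $d\to\infty$ in (b). A dimension-free bound (2) on this class must then either have $\bar C_1\ge\frac12e^{(1-\delta)\chi}$ or exclude the step size $e^{-(1-\delta)\chi}$.

### 2.3. Main Results for Arbitrary Samplers

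A *query* at $x$ returns $U(x)$ and all derivatives of $U$ at $x$. An algorithm knows $d,L_1,\chi$, may be randomized and adaptive, and may compute without restriction between queries. Denote the law of its output by $\hat\pi$.

**Theorem 2.5** (Lower bound for all algorithms). *There are absolute constants $L_*,C,c>0$, and constants $C_\delta,c_\delta>0$ for $\delta\in(0,1/3)$, such that the following holds. Suppose that either*

*(a) $d\ge C$, $\chi\ge C\log^2d$ and $Q\le c\,d^{1/3}/(\log d)^{4/3}$; or*

*(b) $d,\chi\ge C_\delta$ and $Q\le\min\{e^{c_\delta\chi},d^{1/3-\delta}\}$.*

*Then for every algorithm making at most $Q$ queries, some $U\in\mathcal U_d(L_*,\chi)$ gives*
$$\mathrm{TV}(\hat\pi,\pi)\ge0.9\qquad\text{and}\qquad\mathcal W_2(\hat\pi,\pi)\ge\sqrt d .$$
*This $U$ satisfies (4), and $\|\nabla^qU\|\le C_q$ for every $q\ge2$, with $C_q$ depending only on $q$.*

In particular, no higher-order scheme with a bounded number of queries per step satisfies an analogue of (2) on this class with constants, $\lambda^{-1}$ and inverse step-size threshold all polynomial in $\mathcal K$ and $1/\eta$. Such a scheme would reach error $\sqrt d/2$ with $\mathrm{poly}(\chi)$ queries.

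**Theorem 2.6** (Matching dimension dependence). *Let $\epsilon\in(0,1/2)$. There is an algorithm that achieves $\mathrm{TV}(\hat\pi,\pi)\le\epsilon$ on $\mathcal U_d(L_1,\chi)$ with at most*
$$C\chi^{4/3}d^{1/3}\epsilon^{-2/3}\log^2(2d\chi/\epsilon)$$
*gradient evaluations. A truncation of its output has $\mathcal W_2$-error at most $C\epsilon^{1/4}\sqrt d$. Here $C$ depends only on $L_1$.*

Combining Theorem 2.5 with Theorems 2.6 and 2.4(a) gives the following.

**Corollary 2.7.** *Consider the class $\mathcal U_d(L_*,\chi)$ with $d$ large.*

- *If $C\log^2d\le\chi\le(\log d)^{O(1)}$, the optimal number of queries is $\tilde\Theta(d^{1/3})$, both for $\mathrm{TV}\le0.1$ and for $\mathcal W_2\le\sqrt d/2$.*
- *If $C\le\chi\le\log d$, the optimal number for $\mathcal W_2\le\sqrt d/2$ is $e^{\Theta(\chi)}$.*

### 2.4. Overview of Proof

We outline the proof of Theorem 2.5. The diffusion must find a hidden mode quickly from every point, including every point that an algorithm can reach.

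**Step 1.** We hide $N$ directions in a chain, so that each query uncovers at most one. The last direction locates the mode. Such chains come from optimization lower bounds (Carmon et al., 2020), and optimization lower bounds were transferred to sampling in (Chewi et al., 2023). A chain alone would also slow down the diffusion.

**Step 2.** We arrange the chain as the post-order of a tree and add a shortcut from each vertex to its parent. A moving vertex exerts an oscillating force whose mean is the parent's hidden direction. The diffusion averages this force, while a query sees only one of its random summands.

**Step 3.** From any state, the diffusion takes one step along the chain and then climbs the tree by shortcuts. It therefore spends little time in the non-convex region, which gives (4).

**Step 4.** Hiding a mean of unit size among $M$ oscillations of a Lipschitz force requires speed $M^{3/2}$. This is the classical exponent of randomized quadrature and ODE solving (see Heinrich & Milla, 2008). A vertex with about $M$ descendants therefore travels a distance of about $M^{3/2}$. For bounded branching, the squares of these distances sum to $O(N^3)$, which permits $N\approx d^{1/3}$.

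## 3. A Family of Contractive Potentials That Are Hard to Sample

Fix integers $J\ge1$ and $k\ge k_0$, where $k_0$ is a large absolute constant. In this section and its proofs, constants in $\lesssim$ and $O(\cdot)$ are absolute and do not depend on $k_0$.

### 3.1. The Tree and the Hidden Directions

Number the vertices of the complete $k$-ary tree of height $J$ by $1,\dots,N$ in post-order. Then $k^J<N\le2k^J$ and the root is $N$. The subtree of a vertex $i$ of height $j$ is an interval of at most $2k^j$ integers ending at $i$. Leaves have height $0$.

Let $p(i)$ be the parent of $i$. For $i$ of height $j$, set
$$M_i=k^{j+2},\qquad\ell_i=k^{(j+5)/2},\qquad R_i=\ell_i^3,\qquad R=R_N.$$
Then
$$\sqrt{M_{p(i)}}=\ell_i/k,\qquad\sum_{i<N}R_i^2\le2R^2/k^2,\qquad R^2=k^{3J+15}.\tag{5}$$

Let $m=\lceil C_0\log N\rceil$, with $C_0$ a large absolute constant. Draw independent vectors $\xi_{i,l}\sim\mathcal N(0,I_m/m)$ for $0\le l<M_i$, called the *shares* of $i$. Define the unit vector $v_i$ and the number $a_i>0$ by
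$$\sum_l\xi_{i,l}=\sqrt{M_i}\,a_iv_i .$$
Call the shares *regular* if, for all $i$ and $l$,
$$|\xi_{i,l}|\le2,\qquad|\xi_{i,0}+\dots+\xi_{i,l}|\le2\sqrt{M_i},\qquad a_i\ge\tfrac12 .$$

Fix a smooth probability density $\phi$ supported in $[1/4,3/4]$, and put
$$w_i(u)=\sqrt{M_i}\sum_{l\in\mathbb Z}\phi(u-l)\,\xi_{i,\,l\bmod M_i},\qquad G_i(u)=\int_0^u(w_i(r)-a_iv_i)\,\mathrm dr.$$
The periodic function $w_i$ has mean $a_iv_i$. For regular shares,
$$|w_i^{(q)}|\le C_q\sqrt{M_i},\qquad|G_i|\lesssim M_i.\tag{6}$$

### 3.2. The Potential

Fix the following smooth functions.

- $S$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $\zeta(u)=1-S(u-1)$ and $\tau_\ell(y)=\zeta(|y|/\ell)\,y$.
- $\psi:\mathbb R\to[0,1]$ is supported in $[1,4]$ and equals $1$ on $[2,3]$.
- $\gamma(u)=2u$ on $[0,5]$, $\gamma\ge10$ on $[5,8]$, $\gamma'\le0$ on $[6,\infty)$, and $\gamma=0$ on $[9,\infty)$.

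Let $\varphi_i$ vanish on $(-\infty,1]$ and satisfy $\varphi_i'(s)=R_i\gamma(s/R_i)S(s-1)$ for $s\ge1$.

For $y=(y_1,\dots,y_N)\in(\mathbb R^m)^N$, write
$$s_i=\langle y_i,v_i\rangle,\qquad y_i^\perp=y_i-s_iv_i,\qquad\omega_i=S(4s_i/|y_i|-2).$$
Define $\Phi_i=\omega_i\varphi_i(s_i)$ for all $i$. This term makes the direction $v_i$ unstable. For $1\le i<N$, define the chain and shortcut terms
$$\begin{aligned}P_i&=30\,\omega_i\,S(s_i/R_i-1)\,\langle v_{i+1},\tau_k(y_{i+1})\rangle,\\ K_i&=30\,\omega_i\,\psi(s_i/R_i)\,\langle w_{p(i)}(s_i/\ell_i),\tau_{\ell_i}(y_{p(i)})\rangle .\end{aligned}$$
The functions $\Phi_i,P_i,K_i$ are smooth and supported in $\{s_i\ge1,\ s_i\ge|y_i|/2\}$. Set $P_0=30\langle v_1,\tau_k(y_1)\rangle$ and
$$\Psi=P_0+\sum_{1\le i<N}(\Phi_i+P_i+K_i),\qquad V(y)=\frac{|y|^2}2-\zeta\Big(\frac{|y|}R\Big)\Psi-\zeta\Big(\frac{|y|}{kR}\Big)\Phi_N .$$
Finally, let $b=\sqrt d/R$. For $x=(x',x'')\in\mathbb R^{mN}\times\mathbb R^{d-mN}$, put
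$$U(x)=b^2V(x'/b)+\tfrac12|x''|^2.\tag{7}$$
We write $y=x'/b$ throughout.

**Lemma 3.1** (Regularity). *For regular shares and $q\ge0$,*
$$\|\nabla^q\Phi_i\|\le C_q\frac{(|y_i|\wedge R_i)^2}{|y_i|^q},\qquad\|\nabla^qP_i\|\le C_qk^{1-q},\qquad\|\nabla^qK_i\|\le C_qk^{-1}\ell_i^{2-q}.\tag{8}$$
*Moreover, $|\Psi|\lesssim R^2/k^2$, $|\nabla V(y)-y|\lesssim R$, $\|\nabla^qV\|\le C_q$ for $q\ge2$, and*
$$|\nabla_i\Psi(y)-\nabla_i\Psi(z)|\lesssim\max_l|y_l-z_l|.\tag{9}$$

### 3.3. Contraction from Every Initial Point

Let
$$\mathcal A=\{|y|<kR,\ s_N>7R,\ |y_N^\perp|<R\}.$$
On $\mathcal A$ we have $V=|y|^2/2-\varphi_N(s_N)$ and $\varphi_N''\le0$. Hence $\nabla^2U\succeq I$ on $\mathcal A\cup\{|y|>2kR\}$.

Put $T_1=30\log R$ and $T_0=(J+6)T_1$. Let $W^i$ be the block of $W$ that drives $y_i$.

**Lemma 3.2** (Pathwise absorption). *Let the shares be regular, and suppose that $\sqrt2|W_t^i|\le b/k$ for all $i$ and all $t\le2\chi$. If a solution of (1) has $|y(t_0)|\le2kR$, then $y(t)\in\mathcal A$ for all $t\in[t_0+T_0,2\chi]$.*

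The next criterion applies to any smooth potential with bounded Hessian.

**Lemma 3.3** (Contraction criterion). *Let $\nabla^2U\succeq-LI$, $\beta\ge1$ and $\chi\ge(1+L/\beta)T+2$. Suppose that from each starting point, with probability at least $1-e^{-4L\chi-5}$, the solution spends time at most $T$ during $[0,2\chi]$ outside $\{\nabla^2U\succeq\beta I\}$. Then (4) holds.*

### 3.4. The Lower Bound Theorem

**Lemma 3.4** (The root stays hidden). *Suppose an algorithm makes fewer than $k^J$ queries to (7). With probability at least $0.99$ over the shares and the algorithm, the shares are regular and the output satisfies $s_N\le|y_N|/2$.*

**Theorem 3.5.** *There is an absolute constant $C_1$ with the following property. Let $\chi_0=C_1J^2\log k$ and $d\ge C_1k^{3J+17}\chi_0^2$. Then the conclusion of Theorem 2.5 holds for all $\chi\ge\chi_0$ and $Q<k^J$.*

## 4. Conclusion and Future Work

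Under Assumption 2.1, exponential ergodicity in $\mathcal W_2$-distance is a much weaker resource for sampling than the LSI. Dimension-free guarantees based on it must be exponential in $\chi$. Among guarantees polynomial in $\chi$, the optimal dimension exponent at constant total variation error is $1/3$. The exact exponential rate for arbitrary algorithms and the optimal dependence on the accuracy remain open.

## A. Proofs of Proposition 2.3 and Lemmas 3.1 and 3.3

We use the following standard facts, valid when $\nabla^2U\succeq-LI$ (Otto & Villani, 2000; Bobkov et al., 2001; Ambrosio et al., 2008; Bakry et al., 2014):
$$\mathrm{KL}(\nu p_t)+\int_0^t\mathrm{FI}(\nu p_r)\,\mathrm dr=\mathrm{KL}(\nu),\qquad\mathcal W_2(\nu,\nu p_t)\le\int_0^t\sqrt{\mathrm{FI}(\nu p_r)}\,\mathrm dr,\tag{10}$$
$$\mathrm{FI}(\nu p_t)\le e^{2Lt}\mathrm{FI}(\nu),\qquad\mathrm{KL}(\nu)\le\mathcal W_2(\nu,\pi)\sqrt{\mathrm{FI}(\nu)}+\tfrac L2\mathcal W_2^2(\nu,\pi),\tag{11}$$
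$$\mathrm{KL}(\nu p_t)\le\frac{L}{2(1-e^{-2Lt})}\,\mathcal W_2^2(\nu,\pi).\tag{12}$$

*Proof of Proposition 2.3.* The triangle inequality and Assumption 2.2 give
$$(1-e^{-1})\,\mathcal W_2(\nu,\pi)\le\mathcal W_2(\nu,\nu p_\chi).\tag{13}$$
By (10), the right side is at most $\sqrt{\chi\mathrm{KL}(\nu)}$. This proves the first claim.

Next, $\mathcal W_2(\nu p_t,\pi)\le3\sqrt{L_1\chi}\,\mathcal W_2(\nu,\pi)$ for all $t$. For $t\le1/L_1$ this follows from synchronous coupling. For $t\ge1/L_1$ it follows from (12) and the first claim. Applying Assumption 2.2 $\lfloor t/\chi\rfloor$ times gives (3). ∎

*Proof of Lemma 3.1.* We have $\|\nabla^q\omega_i\|\le C_q|y_i|^{-q}$ and $\|\nabla^q\tau_\ell\|\le C_q\ell^{1-q}$. Also $|\varphi_i^{(q)}(s)|\le C_q(s\wedge R_i)^2s^{-q}$ for $s\ge1$. On the support of $\Phi_i$ we have $1\le s_i\le|y_i|\le2s_i$, and on those of $P_i,K_i$ we have $s_i\ge R_i$. The Leibniz rule, (5) and (6) now give (8).

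Each term of $\Psi$ involves at most two blocks. Each block enters at most one $\Phi$-term, two $P$-terms and $k+1$ $K$-terms. The factor $k^{-1}$ in (8) therefore gives (9) and $|\nabla_i\Psi|\lesssim R_i$. For $q\ge2$ it also gives
$$|\nabla^q\Psi[u,\dots,u]|\le C_q\sum_i|u_i|^q\le C_q|u|^q .$$
By (5), $|\Psi|\lesssim R^2/k^2$ and $|\nabla\Psi|\lesssim R$. The $q$-th derivatives of the two cutoffs in $V$ are at most $C_qR^{-q}$, so the Leibniz rule gives the bounds on $V$. ∎

*Proof of Lemma 3.3.* The Jacobian $D_t$ of the flow $x\mapsto X_t^x$ satisfies
$$\|D_t\|\le\exp\Big(-\int_0^t\lambda_{\min}(\nabla^2U(X_r^x))\,\mathrm dr\Big).$$
Let $t\in[\chi,2\chi]$. On the stated event, $\|D_t\|\le e^{LT-\beta(t-T)}\le e^{-2}$. In all cases, $\|D_t\|\le e^{2L\chi}$. Hence $\mathbb E\|D_t\|^2\le e^{-4}+e^{-5}\le e^{-2}$.

Integrating along a segment gives $\mathbb E|X_t^x-X_t^{x'}|^2\le e^{-2}|x-x'|^2$. Every $t\ge\chi$ is a sum of times in $[\chi,2\chi]$, so (4) follows. ∎

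## B. Proof of Lemma 3.2

We first treat a single block.

**Lemma B.1.** *Let $1/10\le\delta\le R_i/40$. Suppose that on an interval starting at $t'$, a curve $u$ in $\mathbb R^m$ satisfies $|u(t')|\le3kR$ and*
$$\dot u=-\mu u+\alpha\nabla\Phi_i(u)+Av_i+e,$$
*where the time-dependent coefficients obey $\mu\in[0.9,1.1]$, $\alpha\in[0,1]$, $A\ge0$ and $|e|\le\delta$. Put $s=\langle u,v_i\rangle$. Within that interval:*

*(a) From time $t'+T_1$ on, $|u^\perp|\le2\delta$ and $s\ge-2\delta$.*

*(b) Suppose $s(t'')\ge20\delta$ for some $t''\ge t'+T_1$, and $\alpha=1$ from then on. Then $s\ge20\delta$ from time $t''$ on, and $s\ge8R_i$ from time $t''+T_1$ on.*

*Proof.* We have $\nabla(s/|u|)=(|u^\perp|^2v_i-su^\perp)/|u|^3$. So $\nabla\Phi_i(u)$ is a nonnegative combination of $v_i$ and $-u^\perp$. Whenever positive, each of $r=|u^\perp|$ and $r=-s$ therefore satisfies $\dot r\le-0.9r+\delta$. This proves (a).

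If $20\delta\le s\le8R_i$, then $s\ge2$ and $|u^\perp|\le s/10$. Thus $\nabla\Phi_i(u)=\varphi_i'(s)v_i$, with $\varphi_i'(s)\ge5s/4$. It follows that $\dot s\ge(1.25-1.1-0.05)s=s/10$, which proves (b). ∎

*Proof of Lemma 3.2.* We may assume $t_0+T_0\le2\chi$. The curve $z_i=y_i-\sqrt2W^i/b$ is $C^1$, and $|z_i-y_i|\le1/k$. In this proof, $s_i$ denotes $\langle z_i,v_i\rangle$.

By Lemma 3.1,
$$\dot z_i=-\mu z_i+\alpha\nabla_i\Psi(z)+\alpha'\nabla_i\Phi_N(z)+O(1/k),\tag{14}$$
where $\alpha=\zeta(|y|/R)$ and $\alpha'=\zeta(|y|/(kR))$. The scalar $\mu=1+O(k^{-2})$ absorbs the derivatives of the two cutoffs. All three scalars equal $1$ when $|y|\le R$.

**Step 1: coarse relaxation.** By (8), the $P$- and $K$-terms contribute $O(\ell_i)$ to $\dot z_i$, and $|\nabla\Phi_i|\lesssim R_i$. Apply (14) and Lemma B.1(a) with $\delta=C\ell_i$. From time $t_0+T_1$ on,
$$|z_i|\lesssim R_i,\qquad|z_i^\perp|\lesssim\ell_i,\qquad s_i\ge-C\ell_i.\tag{15}$$
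By (5), this gives $|y|\lesssim R$. Hence $|y|<kR$ and $\alpha'=1$.

Let $t_*$ be the first time from $t_0+T_1$ on at which $s_N\ge R/2$, or $2\chi$ if there is none. By Lemma B.1(b) and (15), $y\in\mathcal A$ from time $t_*+T_1$ on. It therefore suffices to prove
$$t_*\le t_0+(J+4)T_1+1.\tag{16}$$

Suppose (16) fails, and work on $[t_0+T_1,t_*)$. There $|y|\le R/2+O(R/k)<R$, so $\mu=\alpha=\alpha'=1$. By (15), $\omega_i=1$ near $z_i$ whenever $s_i\ge R_i$. Consequently
$$\dot s_i=s_i+O(\ell_i)\qquad\text{when }R_i\le s_i\le4R_i.\tag{17}$$

**Step 2: averaging the shortcuts.** Fix a vertex $p$. The sums below run over its children $i$, which all have the same $\ell_i$. Put $\psi_i=\psi(s_i/R_i)$ and $S_{p-1}=S(s_{p-1}/R_{p-1}-1)$, with $S_0=1$. Equation (14) reads
$$\begin{aligned}\dot z_p={}&-z_p+\nabla\Phi_p(z_p)+\nabla_p(P_p+K_p)+30S_{p-1}\nabla\tau_k(z_p)v_p\\&+30\sum_i\psi_i\nabla\tau_{\ell_i}(z_p)\,w_p(s_i/\ell_i)+O(1/k),\end{aligned}\tag{18}$$
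where $P_N=K_N=0$. Define the corrector
$$H_p=30\sum_i\frac{\ell_i\psi_i}{s_i}\,\nabla\tau_{\ell_i}(z_p)\,G_p(s_i/\ell_i).$$
By (5) and (6), each summand is $O(\ell_i^3/(k^2R_i))=O(k^{-2})$. So $|H_p|=O(1/k)$.

Differentiating a summand produces three terms.

- The derivative of $\psi_i/s_i$ contributes $O(k^{-2})$, by (17).
- The derivative of $\nabla\tau_{\ell_i}(z_p)$ vanishes unless $|z_p|\le2\ell_i$. In that case (18) gives $|\dot z_p|\lesssim\ell_i$. Since $\|\nabla^2\tau_{\ell_i}\|\lesssim1/\ell_i$, this term is also $O(k^{-2})$.
- The derivative of $G_p$ contributes $30\psi_i\nabla\tau_{\ell_i}(z_p)(w_p-a_pv_p)\,\dot s_i/s_i$. By (17), replacing $\dot s_i/s_i$ by $1$ costs $O(\ell_i^2/(kR_i))=O(k^{-2})$.

Thus subtracting $\dot H_p$ from (18) replaces $w_p$ by $a_pv_p$, up to $O(1/k)$.

Two simplifications remain. First, $\nabla\tau_\ell(z_p)v_p$ equals $\zeta(|z_p|/\ell)v_p$ plus $z_p$ times a scalar of size $O(1/\ell)$. Second, $\nabla_p(P_p+K_p)$ vanishes unless $s_p\ge R_p$, and then it equals $v_p$ times a scalar of size $O(\ell_p)$. Writing $v_p=(z_p-z_p^\perp)/s_p$ and using (15), this is $z_p$ times a scalar of size $O(1/k)$, plus $O(1/k)$.

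Therefore $u_p=z_p-H_p$ satisfies
$$\dot u_p=-\big(1+O(1/k)\big)u_p+\nabla\Phi_p(u_p)+A_pv_p+O(1/k),\tag{19}$$
where
$$A_p=30S_{p-1}\,\zeta(|z_p|/k)+30a_p\sum_i\psi_i\,\zeta(|z_p|/\ell_i)\ge0 .$$

**Step 3: propagation.** Lemma B.1 applies to (19) with $\delta=1/10$. Put $t_1=t_0+2T_1$. Call $p$ *released* at a time $t\ge t_1$ if $\langle u_p,v_p\rangle\ge2$. A released vertex stays released, and after a further time $T_1$ it always has $s_p\ge7R_p$.

An unreleased vertex has $\langle u_p,v_p\rangle\ge-1/5$ and $|z_p|\le3$. So its cutoffs in $A_p$ equal $1$, and $\frac{\mathrm d}{\mathrm dt}\langle u_p,v_p\rangle\ge A_p-3$. It cannot stay unreleased throughout an interval of length $1/4$ on which $A_p\ge15$. This has two consequences.

(i) If $p-1$ is released at time $t$, or if $p=1$ and $t=t_1$, then $p$ is released by time $t+T_1+1$.

(ii) Suppose $i<N$ is unreleased at $t_1$ and released at $t$. Then $s_i$ crosses all of $[2R_i,3R_i]$ during $[t_1,t+T_1]$. By (17), this takes time at least $1/4$. Since $a_{p(i)}\ge1/2$, the parent is released by time $t+T_1$.

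Let $i_0$ be the largest vertex released at $t_1$, with $i_0=0$ if there is none. If $i_0<N$, then (i) releases $i_0+1$ by time $t_1+T_1+1$. This vertex and all its ancestors exceed $i_0$, so none of them was released at $t_1$. At most $J$ applications of (ii) then release the root.

In every case, $s_N\ge7R$ at time $t_1+(J+2)T_1+1<t_*$. This contradicts the definition of $t_*$ and proves (16). ∎

## C. Proofs of the Lower Bounds for Arbitrary Samplers

*Proof of Lemma 3.4.* Fix the algorithm's internal randomness and count its output as one more query. The queries are then numbered by $t\le k^J<N$. Let $U^{(t)}$ be (7) with $\Phi_i,P_i,K_i$ deleted for all $i>t$. Consider the modified run in which query $t$ is answered using $U^{(t)}$.

Reveal shares as follows. Initially reveal all shares of vertex $1$. At query $t$:

- For each $i\le t$ with $p(i)>t$, reveal the share of $p(i)$ with index $\lfloor s_i/\ell_i\rfloor\bmod M_{p(i)}$.
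- Then reveal all shares of vertex $t+1$.

These values determine $U^{(t)}$ near the query point. Each revealed index is a function of previously revealed values. Hence, given the past, the unrevealed shares are still independent with law $\mathcal N(0,I_m/m)$. Likewise, the shares of any vertex, listed in the order of revelation and completed at the end of the run, are independent with this law.

Fix $p>t$, of height $j$. An earlier query can reveal shares of $p$ only if its number lies in the subtree of $p$, and it then reveals at most $k$ of them. So at most $2k^{j+1}=2M_p/k$ shares of $p$ are known when query $t$ is chosen.

By Gaussian concentration and a union bound over the number of known shares, their sum has norm at most
$$2\sqrt{2M_p/k}\le\sqrt{M_p}/8,$$
except with probability $M_pe^{-cm}$. If the query has $y_p\neq0$, the sum of the other shares has a component along $y_p$ that is conditionally centered Gaussian, with variance at most $M_p/m$. This component is below $\sqrt{M_p}/8$ except with probability $e^{-m/128}$.

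When both bounds hold and $a_p\ge1/2$, the query has $y_p=0$ or $s_p<|y_p|/2$. Then $\Phi_p,P_p,K_p$ vanish near it.

A union bound over $t$, $p$ and the regularity conditions gives failure probability $N^{O(1)}e^{-cm}$. This is at most $0.01$ for large $C_0$. Outside the failure event, $U=U^{(t)}$ near query $t$ for every $t$. The real and modified runs then coincide, which proves the claim. ∎

*Proof of Theorem 3.5.* It suffices to take $\chi=\chi_0$. For large $C_1$ we have $b^2\ge C_1k^2\chi^2$, $\log N\le m\le\chi\le b$, $N\le\sqrt d$ and $mN\le d$.

Let the shares be regular. Lemma 3.1 gives
$$|\nabla U(x)-x|\lesssim\sqrt d,\qquad\|\nabla^qU\|\le C_qb^{2-q}\ \ (q\ge2),\qquad|\nabla\Delta U|\lesssim mN/b\le\sqrt d .$$
So Assumption 2.1 holds with an absolute constant $L_*$.

Apply Doob's inequality to $\exp(|W_t^i|^2/(8\chi))$. The noise condition of Lemma 3.2 fails with probability at most
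$$N2^{m/2}e^{-b^2/(16k^2\chi)}\le e^{-4L_*\chi-5}.$$
When it holds, the path spends time at most $T_0$ outside $\mathcal A\cup\{|y|>2kR\}$. Since $T_0\lesssim J^2\log k$, Lemma 3.3 with $\beta=1$ gives (4). Hence $U\in\mathcal U_d(L_*,\chi)$.

Dissipativity gives $\int|x|^2\mathrm d\pi\lesssim d$, so $\pi(|y|>2kR)=O(k^{-2})$. Applying Lemma 3.2 to the stationary diffusion gives $\pi(\mathcal A)\ge0.99$.

By Lemma 3.4, some regular choice of shares has $\hat\pi(s_N\le|y_N|/2)\ge0.99$. The function $s_N-|y_N|/2$ is $3/2$-Lipschitz and is at least $3R$ on $\mathcal A$. The two sets are therefore at distance at least $2bR=2\sqrt d$ in the variable $x$. Under any coupling of $\hat\pi$ and $\pi$, the two points are that far apart with probability at least $0.98$. Both error bounds follow. ∎

*Proof of Theorem 2.5.* For (a), take $k=k_0$ and the largest $J$ allowed by the dimension condition of Theorem 3.5. Then $\chi_0\le C\log^2d$ and $k^J>c(d/\log^4d)^{1/3}$.

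For (b), fix $J$ with $J/(3J+18)>1/3-\delta$, and take
$$k=\big\lfloor\min\{e^{\chi/(C_1J^2)},\,d^{1/(3J+18)}\}\big\rfloor .$$
For large $d$ and $\chi$, Theorem 3.5 applies and $k^J>\min\{e^{\chi/(2C_1J)},d^{1/3-\delta}\}$. ∎

## D. Proof of Theorem 2.4

*Proof of (a).* We refine the argument of Yang and Wang. Constants here depend on $L_1$. By their Lemmas 2.4 and 2.9, the diffusion and LMC keep second moments of order $d$. By their Lemma E.1, the one-step Euler error $\Delta$ along the diffusion satisfies
$$\mathbb E|\mathbb E[\Delta\mid\mathcal F]|^2\lesssim dh^4,\qquad\mathbb E|\Delta|^2\lesssim dh^3,$$
where $\mathcal F$ is the past at the start of the step.

Start both processes from the same LMC iterate and couple them synchronously. The Hessian lower bound and Young's inequality show that the mean-square error obeys
$$E_{n+1}\le(1+2Lh+h/\chi+2L_1^2h^2)E_n+C\chi dh^3 .$$
For $n_1=\lceil\chi/h\rceil$ this gives $E_{n_1}\lesssim\chi e^{2L\chi}dh^2$. Therefore
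$$\mathcal W_2(\nu\bar p_{n+n_1},\pi)\le C\sqrt\chi e^{L\chi}\sqrt d\,h+e^{-1}\mathcal W_2(\nu\bar p_n,\pi),$$
and iteration proves the error bound.

By (10), (11) and (13), $\mathcal W_2(\nu,\pi)\le1.6L^{-1}e^{L\chi}\sqrt{\mathrm{FI}(\nu)}$. Inserting this in the second inequality of (11) gives the LSI. ∎

*Proof of (b).* The example uses the fact that LMC inflates the radius of a Gaussian vector. The inflated radius creates a barrier for one further coordinate.

**The potential.** Choose $\beta$ large enough that, with $\lambda=1-1/\beta$,
$$(1+1/\beta)(1/\lambda+1/\beta)(1-\delta/2)<1.\tag{20}$$
Take $\chi$ large in terms of $\beta$. In this proof, put
$$A=\beta^2,\qquad R=e^{(1-\delta/2)\chi},\qquad b=\sqrt d/R\ge d^{\delta/4},\qquad r_0=\sqrt{(d-1)/\beta}.$$
Define $F$ by $F(0)=3$ and
$$F'(y)=-\beta+(\beta+\lambda)S(y+1)\big(1-S(y-R)\big).$$
Then $F(y)=3+\lambda y$ on $[0,R]$, $F\ge2$ on $(-\infty,R]$, and $F\ge R/2$ on $[R,R+2]$.

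For $x=(by,z)\in\mathbb R\times\mathbb R^{d-1}$, put $q=(|z|-r_0)/b$ and
$$U(x)=\frac\beta2|z|^2-b^2\int_0^yF+5b^2\tau_A(y)G(q),\qquad G(q)=S(q/A^2-1)\,\zeta(q/R).$$
The last term of $U$ has Hessian $O(1/A)$, with an absolute constant. Its $z$-gradient has norm at most $b$. Thus $\nabla^2U\succeq-I$ everywhere, and $\nabla^2U=\beta I$ unless $-2A\le y\le R+1$.

With constants depending on $\beta$, we also have $\|\nabla^2U\|\lesssim1$ and $|\nabla U(x)-\beta x|\lesssim\sqrt d$. The radial formula for the Laplacian gives $|\nabla\Delta U|\lesssim1+d/r_0\lesssim\sqrt d$. So Assumption 2.1 holds with some $L_\delta\ge2\beta$.

**Contraction.** Let $\xi$ be the stationary Ornstein–Uhlenbeck process with rate $\beta$ driven by the same noise as $z$. Then
$$|z_t-\xi_t-e^{-\beta t}(z_0-\xi_0)|\le b.$$
Let $W^1$ drive the first coordinate. By Gaussian concentration on a time grid of mesh $d^{-2}$, the bounds
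$$\big||\xi_t|-r_0\big|\le b,\qquad\sqrt2|W_t^1|\le b/\beta\qquad(t\le2\chi)$$
fail with probability at most $d^{O(1)}e^{-cb^2/\chi}\le e^{-4\chi-5}$.

When they hold, $G(q_t)\ne0$ forces $1\le e^{-\beta t}|z_0-\xi_0|/b\le4R$. This confines $t$ to one interval of length at most $\beta^{-1}\log(4R)$.

Put $\tilde y=y-\sqrt2W^1/b$. Outside that interval, and also whenever $|\tilde y|\ge2A+1$, we have $\dot{\tilde y}\ge F(\tilde y)-1$. Hence $\tilde y$ spends time at most $8A+4+\beta^{-1}\log(4R)$ in $[-2A-1,2A+1]$. It spends time at most $\lambda^{-1}\log R+2$ in $[2A+1,R+2]$. Lemma 3.3 and (20) give (4).

**Location of the target.** The last term of $U$ is at most $10Ab^2$ in absolute value. For $y\le R$ we have $\int_y^{R+1}F\ge R/2+2(R-y)$. Comparing with the mass of $\{R+1\le y\le R+2\}$ gives
$$\pi(y\le R)\le e^{(20A-R/2)b^2}\le0.01 .$$

**LMC is trapped.** Start from $y_0=0$ and $z_0\sim\mathcal N(0,2I/\beta)$. Then $z_n$ is within distance $b$ of the Euler chain for $\beta|z|^2/2$. That chain has law $\mathcal N(0,\sigma_n^2I/\beta)$, where
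$$(1-\beta h/2)^{-1}\le\sigma_n^2\le2.$$
Thus $\beta h/5\le\sigma_n-1\le1/2$. Except with probability $2e^{-cb^2}$, we have $|q_n-(\sigma_n-1)r_0/b|\le2$. Since $hR\ge e^{\delta\chi/2}$, this gives $2A^2\le q_n\le R$, and so $G(q_n)=1$.

When $G=1$, the deterministic part of the $y$-update is $y\mapsto y+h(F-5\tau_A')(y)$. This map is nondecreasing and is at most $y-h$ on $[0,1]$. So, as long as $y_n\le1$,
$$y_{n+1}\le\max(y_n,0)-h+\sqrt{2h}\,Z^1_{n+1}/b .$$
For $y$ to exceed $1$, some block of consecutive increments $-h+\sqrt{2h}Z_l^1/b$ must have sum above $1$. For a block of duration $t$, this has probability at most $e^{-b^2(1+t)^2/(4t)}\le e^{-b^2}$. Therefore, for $n\le\exp(d^{\delta/4})$,
$$\mathbb P(y_n>1)\le n^2e^{-b^2}+2ne^{-cb^2}\le0.01 .$$
It follows that $\mathcal W_2(\nu\bar p_n,\pi)\ge0.9\,b(R-1)\ge\sqrt d/2$.

**The LSI constant.** Let $\nu'=\mathcal N(0,1)\otimes\mathcal N(0,I/\beta)$ in the variable $x$. Direct differentiation gives $\mathrm{FI}(\nu')\lesssim b^2$. Also $\mathcal W_2(\nu',\pi)\ge\sqrt d/2$, so Proposition 2.3 gives $\mathrm{KL}(\nu')\ge d/(12\chi)$. The ratio is at least $cR^2/\chi\ge e^{2(1-\delta)\chi}$. ∎

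## E. Proof of Theorem 2.6

We add a control variate to the randomized midpoint method (Shen & Lee, 2019). We then convert local errors into relative entropy by shifting the noise, following the idea of Altschuler and Chewi (2024). Constants here depend on $L_1$.

Write $f=-\nabla U$, $A=\nabla f$ and $\mathcal Lf=\Delta f+Af$. Start (1) from $\mathcal N(0,I)$, and let $\nu_t$ be the law of $X_t$. By Assumption 2.1, the second moments of $X_t$, $f(X_t)$ and $\mathcal Lf(X_t)$ are $O(d)$. Since $\mathrm{FI}(\nu_0)\lesssim d$, (10) and (11) give
$$\int_0^\infty\mathrm{FI}(\nu_t)\,\mathrm dt\lesssim d.$$

**Lemma E.1.** *For $0\le u\le1$ and every interval $\mathcal I\subset[0,\infty)$ of length at most $1$,*
$$\int_{\mathcal I}\mathbb E\|A(X_{t+u})-A(X_t)\|_F^2\,\mathrm dt\lesssim ud .$$

*Proof.* Put $a(t)=\mathbb E\|A(X_t)\|_F^2\in[0,L_1^2d]$. The integrand equals
$$a(t+u)-a(t)+2\int\langle A,A-p_uA\rangle_F\,\mathrm d\nu_t.$$
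The first difference integrates over $\mathcal I$ to at most $uL_1^2d$.

The Jacobian of the flow at time $u$ is $I+O(u)$, so $\|\nabla p_uf-p_uA\|_F\lesssim u\sqrt d$. Up to $O(ud)$, the last integral therefore equals
$$\int\langle A,\nabla(f-p_uf)\rangle_F\,\mathrm d\nu_t=-\int\Big\langle\mathcal Lf+A\nabla\log\frac{\nu_t}\pi,\ f-p_uf\Big\rangle\,\mathrm d\nu_t .$$
Itô's formula gives $\|f-p_uf\|_{L^2(\nu_t)}\lesssim u\sqrt d$. The display is thus $O(u(d+\mathrm{FI}(\nu_t)))$, and integration over $\mathcal I$ finishes the proof. ∎

**The algorithm.** Let $1/h$ and $T$ be integers, and put $n=T/h$. Draw $\Theta$ uniformly from $(0,1)$ and set $t_i=\Theta+ih$. Let $i_0\le0$ be the least index with $t_{i_0}\ge0$.

1. From $X_0$, take one Euler step of length $t_{i_0}$ to obtain $Y_{i_0}$.
2. For $i_0\le i<n$, draw a fresh $\theta$ uniformly from $[0,h]$. Put $B_u=\sqrt2(W_{t_i+u}-W_{t_i})$ and $D=h^{-1}\int_0^hB_u\,\mathrm du-B_\theta$. Set $Y_{i+1}=Y_i+B_h+hF_i(Y_i)$, where
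$$F_i(x)=f(x+\theta f(x)+B_\theta)+\tfrac12\big[f(x+D)-f(x-D)\big].$$
3. Finish with $1/h$ LMC steps of size $h^2$.

This uses $O(T/h)$ gradient evaluations.

**Local errors.** Condition on $\Theta$. Put $x=X_{t_i}$ and
$$\Delta_i=\int_0^hf(X_{t_i+u})\,\mathrm du-hF_i(x).$$
The bracket in $F_i$ has conditional mean zero. Also $X_{t_i+u}-x-uf(x)-B_u$ has mean square $O(dh^3)$. Hence
$$\mathbb E|\mathbb E[\Delta_i\mid\mathcal F_{t_i}]|^2\lesssim dh^5.$$

Let $r_i=\int_0^h\mathbb E\|A(X_{t_i+u})-A(x)\|_F^2\,\mathrm du$. By Itô's formula, for $u\le h$,
$$\mathbb E|f(X_{t_i+u})-f(x)-A(x)B_u|^2\lesssim dh^2+r_i .$$
Since $f$ is Lipschitz, the same bound holds with $X_{t_i+u}$ replaced by $x+B_u$ or by $x+uf(x)+B_u$. Given $\theta$, each of $\pm D$ is independent of $x$ and has the law of $B_u$ for some $u\le h$. So $f(x\pm D)$ can be linearized with the same error.

The constant and linear terms cancel in $\Delta_i$, by the choice of $D$. Thus $\mathbb E|\Delta_i|^2\lesssim dh^4+h^2r_i$. Averaging over $\Theta$ and using Lemma E.1 gives
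$$\mathbb E\big[|\Delta_i|^2;\ i\ge i_0\big]\lesssim dh^4 .$$

**Shifting the noise.** Run the algorithm with $\sqrt2W+\int c$ in place of $\sqrt2W$, and call the iterates $Y_i'$. Put $e_i=X_{t_i}-Y_i'$, with $e_i=0$ for $i<i_0$, and let $E_i=\mathbb E|e_i|^2$.

On $[t_i,t_{i+1})$ take $c=\lambda_ie_i$, where $0\le h\lambda_i\le1$. The Lipschitz bound on $f$ gives
$$e_{i+1}=(1-h\lambda_i)e_i+O(h|e_i|)+\Delta_i .$$
The initial Euler step has mean-square error $O(dh^3)$, and it ends at any given index with probability at most $h$. The local error bounds therefore give
$$E_{i+1}\le(1-h\lambda_i+C'h)E_i+Cdh^4,\qquad E_{-1/h}=0,$$
with $C'$ independent of $\lambda_i$.

Let $\varrho_i=(n+1-i)h$ and choose $\lambda_i=C'+1+1/\varrho_i$. This is admissible for $i<n$ and small $h$. The factor in the recursion is then at most both $1-h$ and $\varrho_{i+1}/\varrho_i$. Hence
$$E_i\lesssim dh^3\min\{1,\ \varrho_i\log(T/h)\},\qquad\sum_{i<n}h\lambda_i^2E_i\lesssim dh^3\big(T+\log^2(T/h)\big).$$

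On the final interval $[t_n,t_n+h]$, take
$$c_t=f(X_t)-f(Y'_{\underline t})+e_n/h,$$
where $\underline t$ is the preceding point of the fine grid. Then $X_t-Y_t'=(1-(t-t_n)/h)e_n$, so the shifted algorithm outputs exactly $X_{t_n+h}$. On this interval,
$$\mathbb E\int|c_t|^2\mathrm dt\lesssim dh^3+E_n/h\lesssim dh^3\log(T/h).$$

For adapted $c$, the law of $\sqrt2W+\int c$ has relative entropy at most $\frac14\mathbb E\int|c|^2$ with respect to the law of $\sqrt2W$ (Lehec, 2013). By data processing and Pinsker's inequality,
$$\mathrm{TV}\big(\hat\pi,\mathrm{Law}(X_{t_n+h})\big)^2\lesssim dh^3\big(T+\log^2(T/h)\big).$$

**Choice of parameters.** Put $\Lambda=\log(2d\chi/\epsilon)$ and $T=\lceil C\chi\Lambda\rceil$. Assumption 2.2 and (12) give $\mathrm{TV}(\nu_t,\pi)\le\epsilon/2$ for all $t\ge T$. Taking $1/h=\lceil C''(d\chi\Lambda^2/\epsilon^2)^{1/3}\rceil$ with $C''$ large gives $\mathrm{TV}(\hat\pi,\pi)\le\epsilon$ at the stated cost.

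Finally, replace the output by $0$ when its norm exceeds $r=\epsilon^{-1/4}\sqrt d$. Dissipativity gives $\int|x|^4\mathrm d\pi\lesssim d^2$. Under a maximal coupling of $\hat\pi$ and $\pi$, the truncated output has mean-square error
$$O\big(\sqrt\epsilon\,d+\epsilon r^2+d^2/r^2\big)=O(\sqrt\epsilon\,d).$$
This proves the $\mathcal W_2$ bound. ∎
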